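\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\Cover}{\textsc{Cover}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Lower Bounds for Equilibria in Concurrent Games with Small Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a quantitative concurrent game, each of $k$ players wants to reach its own target set at the least cost. Almagor, Alur and Bansal showed that the existence of a pure Nash equilibrium is decidable in polynomial time when $k$ is fixed and costs are unary, with an exponent that grows with $k$. We show how far this can be improved, assuming the Strong Exponential Time Hypothesis. For fixed $k$, consider games with $n$ states and two actions per player. If all costs are $0$ or $1$, time $O(n^k\log n)$ suffices and time $O(n^{k-1/2-\eps})$ does not, even with a single target. For $k\ge3$, time $O(n^{k-1-\eps})$ does not suffice even if every transition costs $1$ to every player. For such unit-cost games with one target state per player, an explicit transition table and unbounded $k$, we obtain matching bounds: $k!$ times a polynomial suffices, and $(k!)^{1-\eps}$ times a polynomial does not. For two players, quadratic time is essentially optimal under the hypothesis that detecting short cycles needs quadratic time.
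\end{abstract}

\section{Introduction}
\label{sec:intro}

A controller for a fleet of robots, or for any system of self-interested agents, is useful only if the agents are willing to follow it. When each agent has a goal and pays for the time or energy spent on reaching it, synthesizing such a controller amounts to finding a \emph{Nash equilibrium} (NE) in a game on a graph. Typically the graph is large, the agents are few, and a single step is cheap. It is therefore important to know how the running time depends on the number of agents when costs are small.

Almagor, Alur and Bansal~\cite{AAB18} study this setting through \emph{quantitative concurrent games}. Deciding whether an NE exists is NP-complete~\cite{AAB18,KLST12}. The main tractable case in~\cite{AAB18} has a fixed number $k$ of players and unary costs. There the algorithm handles up to $(Mkn)^k$ cost vectors, where $n$ is the number of states and $M$ is the largest cost. For unbounded $k$, the problem is NP-hard even with \emph{uniform} costs, where every step costs $1$ to everybody.

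These results leave room for much faster algorithms. The hardness proof for uniform costs starts from Hamiltonian paths on $k$ vertices, which dynamic programming finds in time $2^kk^{O(1)}$. Games without costs can likewise be solved in time $2^{O(k)}$ times a polynomial. Moreover, uniform costs offer no separate accumulators in which a reduction could store numbers, since all players watch the same clock. One might thus hope to remove $k$ from the exponent, at least in this case.

This paper rules that out under the Strong Exponential Time Hypothesis (SETH). With uniform costs and any fixed $k\ge 3$, the exponent of $n$ is at least $k-1$ (Theorem~\ref{thm:uniform}). The proof stores $k-1$ numbers in the players' future arrival times and reads them repeatedly through their incentives to deviate. The shared clock serves as a checksum that exposes every false reading. With individual costs in $\{0,1\}$ and any fixed $k\ge2$, the exponent is at least $k-1/2$, even for a single target (Theorem~\ref{thm:zeroone}). Both bounds use two actions per player, for which exponent $k$ is achievable. We do not close the remaining gaps of $1$ and $1/2$, except for two players and under a different hypothesis (Theorem~\ref{thm:two}).

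We also identify what makes uniform costs hard. Whenever all players pay the same for each transition, it is enough to try every order in which the players may arrive and every choice of states at which they do so (Theorem~\ref{thm:common}). For explicitly given games with one target state per player, this takes $k!$ times polynomial time. Under SETH, the factor $k!$ cannot be replaced by $(k!)^{1-\eps}$ (Theorem~\ref{thm:factorial}).

\section{Games and hypotheses}
\label{sec:games}

\paragraph{Model description}
We use the model of~\cite{AAB18}. A \emph{game} has players $1,\dots,k$ with $k\ge2$, a set of $n$ states, an initial state $v_0$, and for each player $i$ a finite set of actions and a set $F_i$ of target states. A state and one action per player determine a \emph{transition} $e$. It has a successor state and a cost $\cost_i(e)\in\NN$ for each player. An \emph{outcome} is an infinite path of transitions from $v_0$. Player $i$ \emph{arrives} at the first visit to $F_i$. Its cost on a path is the sum of its costs before it arrives, and is $\infty$ if it never arrives.

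Costs are \emph{common} if each transition $e$ has one weight $w(e)$ that is charged to all players. They are \emph{uniform} if in addition $w\equiv 1$. A game has a \emph{single target} if all sets $F_i$ consist of one and the same state.

\paragraph{Nash equilibrium}
A strategy maps each finite history of transitions to an action, so strategies are pure and actions are observed. A profile of strategies is an NE if no player can lower its cost by changing only its own strategy. The \emph{Pareto-optimal} NE cost vectors are the componentwise minimal ones among all NE cost vectors.

\paragraph{Problem formulation}
The \emph{existence problem} asks whether a game has an NE. The \emph{threshold problem} asks for an NE whose cost vector is at most a given vector. We state lower bounds for existence. They apply a fortiori to computing the Pareto-optimal NE cost vectors.

\paragraph{Representation of games}
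Games are given by their full transition table, and $m$ denotes the number of transitions. In~\cite{AAB18} the table may be compressed by a circuit. Our upper bounds refer to the uncompressed table. Our lower bounds need no compression, and use two actions per player, so that $m=2^kn$.

\paragraph{Hardness assumptions}
SETH~\cite{IP01} states that for every $\delta>0$ there is a clause width for which CNF satisfiability on $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$. For a fixed width, the number of clauses is polynomial in $\nu$. The \emph{cycle hypothesis}~\cite{AHRVW19} states that for every $\delta>0$ there is an $\ell$ such that cycles of length $\ell$ in directed graphs with $\mu$ edges cannot be detected in time $O(\mu^{2-\delta})$.

Write $[N]=\{0,\dots,N-1\}$. An instance of \Cover{} has $p$ variables ranging over $[N]$ and $R\ge1$ clauses. Clause $r$ is given by sets $A_{r,1},\dots,A_{r,p}\subseteq[N]$. A vector $z\in[N]^p$ is a \emph{solution} if every clause $r$ has a \emph{witness}, namely an index $i$ with $z_i\in A_{r,i}$. The following is the standard split-and-list reduction~\cite{PW10}.

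\begin{lemma}
\label{lem:cover}
If $p\lfloor\log_2N\rfloor\ge\nu$, then satisfiability of a CNF formula with $\nu$ variables and $R$ clauses reduces to \Cover{} with parameters $p,N,R$, in time $pN(\nu R\log N)^{O(1)}$.
\end{lemma}
\begin{proof}
Split the variables into $p$ groups of size at most $\lfloor\log_2N\rfloor$. The low bits of a number in $[N]$ encode an assignment to a group. Let $A_{r,i}$ contain the numbers whose assignment to group $i$ satisfies clause $r$.
\end{proof}

\section{NE and Deadlines}
\label{sec:deadlines}

In this section we recall that NE outcomes are the paths that meet certain deadlines. We then show that a reduction may place such deadlines almost freely, without adding players.

\subsection{Outcomes of NE}

Let $C_i(v)$ be the largest cost that the other players can force on player $i$ from state $v$, when $i$ best responds to their strategies. These values are computed by $O(n)$ rounds of value iteration~\cite[Theorem 3]{AAB18}, hence with $O(knm)$ operations in all. Finite values are at most $nM$, where $M$ is the largest cost.

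For a transition $e$, let $d_i(e)$ be the minimum of $\cost_i(e')+C_i(v')$ over the transitions $e'$ obtained from $e$ by changing the action of player $i$, where $v'$ is the successor state of $e'$. The minimum of the empty set is $\infty$.

\begin{lemma}[{\cite[Theorem 5]{AAB18}, see also~\cite{KLST12}}]
\label{lem:char}
An outcome $e_0e_1\cdots$ is the outcome of some NE iff $\cost_i(e_je_{j+1}\cdots)\le d_i(e_j)$ for every player $i$ and every position $j$ at which $i$ has not yet arrived.
\end{lemma}

For a set $L$ of players, call $e$ \emph{$L$-safe} if $d_i(e)=\infty$ for all $i\in L$. If the players in $L$ never arrive, their conditions in Lemma~\ref{lem:char} say exactly that all transitions of the outcome are $L$-safe. Let $Z_L$ be the set of states from which there is an infinite path of $L$-safe transitions. It is computable in time $O(km)$.

\subsection{Deadline Graphs}

A \emph{deadline graph} is a directed graph of out-degree at most $2$, with a source, a cost vector on each edge, and nonempty target sets $F_1,\dots,F_k$. We allow two kinds:
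\begin{itemize}
\item \emph{uniform}: all costs are $1$, and the target sets are pairwise disjoint;
\item \emph{single-target}: all costs are $0$ or $1$, and all target sets consist of the same vertex.
\end{itemize}
A vertex may carry a \emph{test} $(i,d)$, where $i$ is a player and $d\ge k$ is an integer, the \emph{value} of the test. Such a vertex must have out-degree $1$, and must be neither a target nor reachable from one.

A finite path from the source is \emph{good} if it visits every $F_i$ and, whenever it passes a test $(i,d)$, player $i$ pays at most $d$ from there until it arrives. The \emph{size} of the graph is its number of vertices plus its largest test value.

\begin{lemma}
\label{lem:compile}
From a deadline graph of size $s$ one can construct, in time $2^{O(k)}s$, a $k$-player game with $O(ks)$ states and two actions per player that has an NE iff the graph has a good path. A uniform graph yields uniform costs and the same target sets. A single-target graph yields costs in $\{0,1\}$ and a single target.
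\end{lemma}
\begin{proof}
The players choose the path unanimously, and a test lets its player escape. As in the reductions of~\cite{AAB18}, XOR games ensure that the escape is available to a deviator but is never used in an NE.

Let $U$ be the vertex set. Removing cycles between consecutive arrivals keeps a path good. Hence, if there is a good path, there is one of length at most $k|U|$. Put a chain of $k$ new vertices before the source, carrying the tests $(i,k|U|+k)$ for $i=1,\dots,k$. This preserves the existence of a good path. Here and below, new edges and transitions cost $1$ to everybody unless stated otherwise.

We first build the escape. The actions are $0$ and $1$. Let $h=\lceil\log_2k\rceil\le k-1$. Take a complete binary tree of depth $h$ with root $x_h$, in which the XOR of all actions selects the child. Label the leaves by players so that every player occurs. In the uniform case, identify each leaf labelled $i$ with a vertex of $F_i$. In the single-target case, such a leaf moves to the target at cost $0$ for $i$ and $1$ for everybody else. Add a chain $\cdots\to x_{h+1}\to x_h$, as long as the largest test value. Starting from $x_d$:
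\begin{enumerate}
\item[(a)] on every path, every player pays at least $d$;
\item[(b)] against any strategies of the others, each player can pay exactly $d$, by steering to a leaf with its own label;
\item[(c)] on every path, some player pays more than $d$.
\end{enumerate}

At a vertex without a test, number the outgoing edges from $0$. If all players play $a$ and edge $a$ exists, it is taken. Otherwise the game moves to an absorbing state $\bot$ that is nobody's target. At a test $(i,d)$, the game follows the outgoing edge if $i$ plays $0$, and moves to $x_{d-1}$ if $i$ plays $1$.

Given a good path of the extended graph, let every player play at step $j$ the number of the $j$-th edge of the path, regardless of the history, and $0$ after the path ends. Suppose that a deviation of player $i$ diverts the play before $i$ arrives. Since $k\ge2$, the play either moves to $\bot$ or escapes at a test $(i,d)$. In the latter case $i$ pays at least $d$ from the test by (a). So the deviation is not profitable, and the profile is an NE.

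Conversely, consider an NE. If its outcome escapes, then nobody has arrived at the first escape, and (b) and (c) give a profitable deviation. So it never escapes. At each test $(i,d)$ on the outcome, player $i$ could secure a remaining cost of $d$ by (b), so its actual remaining cost is at most $d$. The outcome passes the $k$ initial tests, and therefore everybody arrives. Its prefix up to the last arrival is a good path.
\end{proof}

The proof also shows that the NE cost vectors are exactly the cost vectors of good paths in the extended graph.

\section{Computing NE}
\label{sec:algorithms}

We now give the upper bounds against which the hardness results are measured. The first sharpens~\cite[Theorem 10]{AAB18} for the existence problem.

\begin{theorem}
\label{thm:unary}
For fixed $k$ and costs at most $M\ge1$, the existence problem can be solved in time $O(m(nM)^{k-1}\log(mM))$.
\end{theorem}
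\begin{proof}
Along a path, maintain the set $S$ of players who have arrived and a budget $b_i$ for each player, initially $\infty$. A transition $e$ replaces $b_i$ by $\min(b_i,d_i(e))-\cost_i(e)$ for each $i\notin S$, and is forbidden if a budget becomes negative. Finite budgets are at most $(n+1)M$. By Lemma~\ref{lem:char}, an NE exists iff we can reach some $(v,S,b)$ such that, for the complement $L$ of $S$, we have $v\in Z_L$ and $b_i=\infty$ for all $i\in L$.

The update of $b_k$ is monotone and never increases $b_k$. Hence Dijkstra's algorithm finds the largest attainable $b_k$ for every tuple $(v,S,b_1,\dots,b_{k-1})$, and this value is all we need. The graph on these tuples has $O(m(nM)^{k-1})$ edges.
\end{proof}

With individual costs in binary, the problem is NP-hard already for two players~\cite[Theorem 12]{AAB18}. With common costs, the magnitude of the weights turns out not to matter.

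\begin{theorem}
\label{thm:common}
Consider a game with common costs, given in binary, in which every target set has at most $f\ge1$ states. With $O(k!\,f^{k-1}k^2m\log m+knm)$ arithmetic operations one can compute a list of at most $3\,k!\,f^{k-1}$ vectors whose minimal elements are the Pareto-optimal NE cost vectors. In particular, this solves the existence and threshold problems.
\end{theorem}
\begin{proof}
A \emph{plan} is an outcome in which each player $i$ declares as its arrival either some visit to $F_i$ or ``never'', so that the inequalities of Lemma~\ref{lem:char} hold for the declared arrivals. True arrivals are no later than declared ones. Hence the outcome of a plan is an NE outcome, with costs at most the declared costs. Conversely, every NE outcome is a plan with its true arrivals.

The \emph{itinerary} of a plan lists the players $i_1,\dots,i_p$ who declare a visit, in order of arrival with ties broken arbitrarily. It also lists the states $u_1,\dots,u_{p-1}$ at which all but the last of them arrive. The number of itineraries is at most
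\[
1+\sum_{p=1}^k\frac{k!}{(k-p)!}f^{p-1}\le3\,k!\,f^{k-1}.
\]

Fix an itinerary, let $L$ be the set of the other players, and let $u_0=v_0$. If $p=0$, output $(\infty,\dots,\infty)$ provided that $v_0\in Z_L$. Otherwise compute $\lambda_p,\dots,\lambda_1$ in this order. Here $\lambda_l$ is the least weight of a possibly empty $L$-safe path from $u_{l-1}$ to $u_l$ (to $F_{i_p}\cap Z_L$ if $l=p$) on which the suffix starting with any transition $e$ has weight at most
\begin{equation}
\label{eq:bound}
\min_{l\le q\le p}\bigl(d_{i_q}(e)-\lambda_{l+1}-\dots-\lambda_q\bigr).
\end{equation}
Replacing a suffix by a lighter admissible one preserves admissibility. So $\lambda_l$ is found by running Dijkstra's algorithm backwards and ignoring relaxations that exceed~\eqref{eq:bound}. If all $\lambda_l$ exist, output the vector that has $\lambda_1+\dots+\lambda_q$ for player $i_q$ and $\infty$ on $L$. This takes $O(k^2m\log m)$ operations.

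The paths found, followed by an infinite $L$-safe path, form a plan with the output vector as its declared costs. Now take any plan with this itinerary, and let $\lambda'_l$ be the weight of its $l$-th segment. If $\lambda_q\le\lambda'_q$ for all $q>l$, then that segment obeys~\eqref{eq:bound}, so $\lambda_l$ exists and $\lambda_l\le\lambda_l'$. By downward induction this holds for all $l$.

Thus every listed vector is at least some NE cost vector, and every NE cost vector is at least some listed vector. The two sets therefore have the same minimal elements.
\end{proof}

\section{Hardness Results}
\label{sec:hardness}

Table~\ref{tab:results} compares our lower bounds with the algorithms of Section~\ref{sec:algorithms}. By Lemma~\ref{lem:compile}, each reduction only has to build a deadline graph.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|l|c|c|}
\hline
Players & Costs and targets & Achievable & Impossible\\
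\hline
Fixed $k\ge3$ & uniform & $n^k\log n$ & $n^{k-1-\eps}$\\
\hline
Not fixed & uniform, all $|F_i|=1$ & $k!\,m^{O(1)}$ & $(k!)^{1-\eps}m^{O(1)}$\\
\hline
Fixed $k\ge2$ & $\{0,1\}$, single target & $n^k\log n$ & $n^{k-1/2-\eps}$\\
\hline
$k=2$ & uniform & $n^2\log n$ & $n^{2-\eps}$\\
\hline
\end{tabular}
\caption{Time for deciding NE existence with two actions per player. The first three lower bounds assume SETH, and the last assumes the cycle hypothesis.}
\label{tab:results}
\end{table}

In a uniform graph we write $T_i$ for the arrival time of player $i$. A test $(i,d)$ passed at time $t$ then requires $T_i\le t+d$. A \emph{selector} is a tree of out-degree at most $2$ with at most $k$ leaves, all at depth $k$. It lets a path choose among up to $k$ options in a fixed amount of time.

\subsection{Uniform Costs}

\begin{theorem}
\label{thm:uniform}
Assume SETH. For every $k\ge3$ and $\eps>0$, NE existence in $k$-player games with uniform costs and two actions per player cannot be decided in time $O(n^{k-1-\eps})$.
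\end{theorem}
\begin{proof}
We reduce from \Cover{} with $p=k-1$. The path has one round per clause, in which it claims values for all variables. The difficulty is to make the claims agree between rounds. A vertex can remember only about one value, and a test bounds an arrival time only from above, so a claim that is too large passes its test.

We let a claim $c$ delay the path by $c$ while moving the deadline by $2c$. An exaggerated claim then leaves the path behind schedule. Each later claim can recover at most half of the delay, so some delay remains at the end, where it is detected. We now give the details. Let $K=3kN$ and $\Lambda=K+2$.

\medskip\noindent\emph{Counters.}
Given positive integers $a_1,\dots,a_k$, let $S=K\sum_la_l$. The \emph{counter} with these weights has \emph{checkpoints} $(l,s)$ of levels $0\le l\le k$, and inner vertices $\langle l,s\rangle$ for $1\le l\le k$, where $0\le s\le S$. Its edges are
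\[
(l-1,s)\to\langle l,s\rangle,\qquad \langle l,s\rangle\to\langle l,s+a_l\rangle,\qquad \langle l,s\rangle\to(l,s).
\]
The entry is $(0,0)$ and the exit is $(k,S)$. The other checkpoints of levels $0$ and $k$ are deleted. Paths from entry to exit correspond to integer vectors $(e_1,\dots,e_k)$ with $e_l\ge-K$ and $\sum_la_le_l=0$. Such a path makes $K+e_l$ increments between levels $l-1$ and $l$, and so spends $\Lambda+e_l$ steps there.

\medskip\noindent\emph{Readers.}
Given $A\subseteq\{-K,\dots,K\}$, a \emph{reader} is a chain $p_{-K}\to\dots\to p_K$, entered at $p_{-K}$, with a path $p_c\to q_c\to\text{exit}$ for each $c\in A$. A path through $q_c$ \emph{claims} $c$, and spends $\Lambda+c$ steps in the reader.

\medskip\noindent\emph{The graph.}
We put the following parts in series, identifying each exit with the next entry.
\begin{enumerate}
\item The \emph{opening} counter, with weights $a_l=2^l-1$.
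\item Rounds $r=1,\dots,R$. Round $r$ begins with a selector that chooses a witness $b\in\{1,\dots,k-1\}$. Branch $b$ consists of $k$ readers in series. Reader $b$ has the set $A_{r,b}$, the other readers $i<k$ have $[N]$, and reader $k$ has $\{-K,\dots,K\}$. All branches share their final exit.
\item A chain of length $k$.
\item The \emph{closing} counter, with weights $a_l=2^k-2^{l-1}$. Its checkpoints of level $i\ge1$ form $F_i$.
\end{enumerate}

Define \emph{nominal} times by counting $\Lambda$ for each counter level and each reader, and $k$ for each selector and for the chain. The \emph{lag} of a path is its actual time minus the nominal time. Let $\tau_i$ be the nominal time of $F_i$, and let $x_i=T_i-\tau_i$. There are two types of tests.
\begin{itemize}
\item For $1\le i\le k$, the opening checkpoints of level $i-1$ carry the test $(i,\tau_i-(i-1)\Lambda)$. On a path with opening vector $e$, it requires
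\begin{equation}
\label{eq:open}
x_i\le e_1+\dots+e_{i-1}.
\end{equation}
\item In the $i$-th reader of a branch, with nominal entry time $t$, the vertex $q_c$ carries the test $(i,\tau_i-t-\Lambda+1+c)$. A path entering with lag $j$ reaches $q_c$ at time $t+j+\Lambda-1+c$, so the test requires
\begin{equation}
\label{eq:read}
x_i\le j+2c.
\end{equation}
\end{itemize}
All test values are at least $k$; for readers this follows from $\tau_i\ge t+2\Lambda+k$. The graph has size $2^{O(k)}RN$. We claim that it has a good path iff the instance has a solution.

\medskip\noindent\emph{From a good path to a solution.}
A good path reaches the exit of the closing counter, which is the only vertex of $F_k$. Let $e$ and $e'$ be its opening and closing vectors. Let $J_0=\sum_le_l$ be its lag after the opening, and $J_r$ its lag after round $r$. Then $x_i=J_R+e'_1+\dots+e'_i$, so
\begin{equation}
\label{eq:close}
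\sum_i2^{i-1}x_i=(2^k-1)J_R+\sum_l(2^k-2^{l-1})e'_l=(2^k-1)J_R.
\end{equation}
On the other hand, \eqref{eq:open} gives
\[
\sum_i2^{i-1}x_i\le\sum_l(2^k-2^l)e_l=(2^k-1)J_0-\sum_l(2^l-1)e_l=(2^k-1)J_0.
\]
Hence $J_0\ge J_R$.

Consider round $r$. Let $j_0=J_{r-1}$, and let $j_i$ be the lag after its $i$-th reader, so that $j_k=J_r$. The $i$-th claim is $j_i-j_{i-1}$, and \eqref{eq:read} becomes
\begin{equation}
\label{eq:half}
x_i\le2j_i-j_{i-1}.
\end{equation}
Multiply by $2^{i-1}$ and sum over $i$. The right side telescopes to $2^kJ_r-J_{r-1}$, and the left side is given by~\eqref{eq:close}. Rearranging, we get
\begin{equation}
\label{eq:round}
J_{r-1}-J_R\le2^k(J_r-J_R).
\end{equation}
Starting from $J_0\ge J_R$, forward induction gives $J_r\ge J_R$ for all $r$. Starting from $r=R$, backward induction gives $J_r\le J_R$ for all $r$. So all $J_r$ are equal and \eqref{eq:round} is an equality. Therefore every instance of~\eqref{eq:half} is an equality.

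In every round we thus have $j_0=J_R$ and $j_i=(x_i+j_{i-1})/2$. These equations do not depend on the round, so all rounds make the same claims. The first $k-1$ claims form a solution, because the branch taken in round $r$ is a witness for clause $r$.

\medskip\noindent\emph{From a solution to a good path.}
Let $z$ be a solution. Put $s_0=s_k=0$ and $s_i=z_1+\dots+z_i$ for $0<i<k$. Put $y_0=y_{k+1}=0$ and $y_i=2s_i-s_{i-1}$ for $1\le i\le k$. Then $\sum_{i=1}^k2^{i-1}y_i=0$, and all $y_i$ lie between $-kN$ and $2kN$.

Choose $e_l=y_{l+1}-y_l$ and $e'_l=y_l-y_{l-1}$. These numbers are at least $-K$, and
\[
-\sum_l(2^l-1)e_l=\sum_l(2^k-2^{l-1})e'_l=\sum_{i=1}^k2^{i-1}y_i=0,
\]
so they describe paths through the two counters. In each round, choose a witness of the clause and claim $s_i-s_{i-1}$ in reader $i$. The lag is $-y_1$ at the start and end of each round, and $s_i-y_1$ after reader $i$. Finally, $x_i=y_i-y_1$. Hence \eqref{eq:open} and \eqref{eq:half} hold with equality, and the path is good.

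\medskip\noindent\emph{Running time.}
We may assume $\eps\le1$. Apply Lemma~\ref{lem:cover} with $N=2^{\lceil\nu/(k-1)\rceil}$. The game has $O(RN)$ states, so an $O(n^{k-1-\eps})$ algorithm would decide satisfiability in time $2^{(1-\eps/(k-1))\nu}(\nu R)^{O(1)}$, contradicting SETH.
\end{proof}

\begin{corollary}
NE existence with uniform costs and two actions per player is W[2]-hard when parameterized by the number of players.
\end{corollary}
\begin{proof}
The W[2]-complete problem of finding a dominating set of size at most $p$~\cite{DF95} is the case of \Cover{} in which $A_{r,i}$ is the closed neighbourhood of vertex $r$. The construction above uses $p+1$ players and takes $2^{O(p)}$ times polynomial time.
\end{proof}

\subsection{One Target State per Player}

The previous reduction uses large target sets. With one target state per player, Theorem~\ref{thm:common} removes $k$ from the exponent of $n$, and only the search through all orders of arrival remains. We show that this search is essentially unavoidable.

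\begin{theorem}
\label{thm:factorial}
Assume SETH. For every $\eps>0$, NE existence cannot be decided in time $(k!)^{1-\eps}m^{O(1)}$, even for games with uniform costs, two actions per player and one target state per player.
\end{theorem}
\begin{proof}
We reduce from \Cover{} with $p=N=k$. We guess how often each value occurs in a solution. The solution is then encoded by the order in which the players arrive.

Fix a \emph{histogram} $(h_0,\dots,h_{k-1})\in\NN^k$ with sum $k$. There are at most $4^k$ histograms. Let $H(v)=h_0+\dots+h_v$ and $\Sigma=\sum_vvh_v$. The graph consists of $R$ rounds, a chain of length $k$, and a \emph{hub}.

The hub is a selector with leaves $t_1,\dots,t_k$, each of which has an edge back to its root. We set $F_i=\{t_i\}$.

Round $r$ begins with a selector that chooses a witness $b\in\{1,\dots,k\}$. Branch $b$ has vertices $(i,s)$ for $0\le i\le k$ and $0\le s\le ik$, and is entered at $(0,0)$. At $(i-1,s)$ a selector chooses a claim $v\in[k]$, which must lie in $A_{r,b}$ if $i=b$. The corresponding leaf is a test vertex with an edge to $(i,s+v)$. The vertices $(k,\Sigma)$ of all branches are merged into the exit of the round.

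All paths from the source to a given test vertex have the same length, and so do all paths up to their first visit to the hub. If that visit is at time $\theta+1$, then the $\ell$-th visit to a leaf of the hub is at time $\theta+\ell(k+1)$. So $T_i=\theta+\pi_i(k+1)$ for distinct positive integers $\pi_1,\dots,\pi_k$. We choose the test for a claim $v$ of player $i$ so that it requires $\pi_i\le H(v)$. Its value is at least $k$ because of the chain. The graph has size $Rk^{O(1)}$.

Suppose that $z$ is a solution with this histogram. Claim $z$ in every round, with a suitable witness, and visit the targets in order of nondecreasing $z_i$. Then $\pi_i\le H(z_i)$ for all $i$, so the path is good.

Conversely, on a good path all $\pi_i$ are at most $k$, so they form a permutation. For $1\le\ell\le k$ let $g(\ell)=\min\{v:\ell\le H(v)\}$. The function $g$ takes each value $v$ exactly $h_v$ times, so $\sum_ig(\pi_i)=\Sigma$. In every round the claim of player $i$ is at least $g(\pi_i)$, and the claims also sum to $\Sigma$. Hence every round claims exactly $(g(\pi_i))_i$, and this vector is a solution.

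Given a formula of fixed clause width, take the least $k$ with $k\lfloor\log_2k\rfloor\ge\nu$. Then $k=o(\nu)$ and $k!\le k^k=2^{\nu+o(\nu)}$. We obtain at most $4^k=2^{o(\nu)}$ games, each with $m=2^kRk^{O(1)}=2^{o(\nu)}$ transitions. The formula is satisfiable iff one of them has an NE. For $\eps<1$, the assumed algorithm would decide this in time $2^{(1-\eps)\nu+o(\nu)}$, contradicting SETH.
\end{proof}

\subsection{A Single Target}

Games with uniform costs and a single target are easy~\cite[Theorem 11]{AAB18}. Once individual costs of $0$ are allowed, we get a larger exponent than in Theorem~\ref{thm:uniform}.

\begin{theorem}
\label{thm:zeroone}
Assume SETH. For every $k\ge2$ and $\eps>0$, NE existence in $k$-player single-target games with costs in $\{0,1\}$ and two actions per player cannot be decided in time $O(n^{k-1/2-\eps})$.
\end{theorem}
\begin{proof}
We reduce from \Cover{} with $2k-1$ variables, named $a_i$ and $b_i$ for $1\le i<k$, and $z$. The cost of player $i<k$ is a number of order roughly $N^2$. Its high part stores $a_i$ and is read by tests. Its low part checks the claims for $b_i$ by addition. Either operation needs only about $N$ vertices, so we can afford a separate copy of the rounds for each value of $z$. Player $k$ pays for the slack in all the tests.

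\medskip\noindent\emph{Encoding the low parts.}
We use a form of Behrend's construction~\cite{Beh46}. Fix a constant $t$, and let $g=\lceil N^{1/t}\rceil$. For $v\in[N]$ with base-$g$ digit vector $\vec v=(v^{(0)},\dots,v^{(t-1)})$, put
\[
\beta(v)=\sum_{l<t}v^{(l)}(Rg)^l+\|\vec v\|_2^2\,(Rg)^t\ <\ B:=tg^2(Rg)^t.
\]
Suppose that $\beta(v_1)+\dots+\beta(v_R)=R\beta(v)$. There are no carries out of the lowest $t$ positions in base $Rg$. Hence $\sum_r\vec v_r=R\vec v$ and $\sum_r\|\vec v_r\|_2^2=R\|\vec v\|_2^2$. It follows that $\sum_r\|\vec v_r-\vec v\|_2^2=0$, so all $v_r$ equal $v$.

\medskip\noindent\emph{Ladders.}
A \emph{ladder} consists of two chains of $Y$ steps. Each step of the first has a cost vector $u$, and each step of the second has a cost vector $u'$. For each allowed position $y$, a free bridge leads from position $y$ of the first chain to position $y$ of the second, through a vertex that may carry a test. A path from the start of the first chain to the end of the second chooses $y$ and pays $yu+(Y-y)u'$. After subdividing steps into edges with costs in $\{0,1\}$, a ladder has $O(Y(1+\|u\|_\infty+\|u'\|_\infty))$ vertices. Each choice of a value for $a_i$ or $b_i$ below is a ladder, with $Y=N$ or $Y=B$ respectively.

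\medskip\noindent\emph{The graph.}
Let $Q=RB+1$ and $D=k+(k-1)(RB+(Q+R)N)$. All chosen values lie in $[N]$, and costs that are not mentioned are $0$.
\begin{enumerate}
\item The source carries the test $(k,D)$.
\item For each $i<k$, the path chooses $a_i^0$. This costs $Qa_i^0$ to player $k$ and passes the test $(i,Qa_i^0+RB+k)$.
\item A free binary tree chooses $z$. Each value of $z$ has its own copy of rounds $1,\dots,R$. Round $r$ first branches, for free, on a witness among the $2k-1$ variables. Then, for each $i<k$, the path
\begin{itemize}
\item chooses $a_i^r$, which costs $a_i^r$ to player $k$ and passes the test $(i,Qa_i^r+RB+k)$;
\item chooses $b_i^r$, which costs $\beta(b_i^r)$ to player $i$ and $B-\beta(b_i^r)$ to player $k$.
\end{itemize}
If the witness is $a_i$ or $b_i$, its choice in this round is restricted to the values that satisfy clause $r$. The witness $z$ is available only if the value of $z$ satisfies clause $r$. The branches merge at the end of the round, and the copies merge after round $R$.
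\item For each $i<k$, the path chooses $b_i$, which costs $R(B-\beta(b_i))$ to player $i$ and $R\beta(b_i)$ to player $k$. It then chooses $a_i$, which costs $Qa_i$ to player $i$ and $(Q+R)(N-a_i)$ to player $k$.
\item A chain of $k$ edges, each costing $1$ to everybody, leads to the target.
\end{enumerate}
For fixed $k$ and $t$, the size is $O(RBN)=O(R^{t+1}N^{2+2/t})$.

\medskip\noindent\emph{Correctness.}
For a path to the target, put
\[
\Delta_i=\sum_{r=1}^R\beta(b_i^r)-R\beta(b_i),\qquad \sigma_i=Q(a_i^0-a_i)-\Delta_i.
\]
Note that $|\Delta_i|<Q$. Player $i<k$ pays $Qa_i+RB+k+\Delta_i$ in total, all of it after part 2. Player $k$ pays
\begin{equation}
\label{eq:checksum}
D+\sum_{i<k}\sigma_i+\sum_{i<k}\sum_{r=1}^R(a_i^r-a_i).
\end{equation}

Given a solution, make every choice according to it. Then $\Delta_i=\sigma_i=0$, and each player's total cost equals the value of each of its tests on the path. So the path is good.

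Conversely, consider a good path. The tests of part 2 give $\sigma_i\ge0$. At its test in round $r$, player $i$ still has to pay at least $Qa_i+k$. Hence $Q(a_i-a_i^r)\le RB<Q$, and so $a_i^r\ge a_i$. The test at the source bounds~\eqref{eq:checksum} by $D$, so all these inequalities are tight. Thus $a_i^r=a_i$ for $1\le r\le R$, and $\sigma_i=0$. The latter makes $\Delta_i$ a multiple of $Q$, so $\Delta_i=0$, and therefore $b_i^r=b_i$ for all $r$. All rounds use the same values, and these form a solution.

\medskip\noindent\emph{Running time.}
We may assume $\eps\le1/2$. Choose $t$ with $(1+1/t)(2k-1-2\eps)\le2k-1-\eps$, and let $N=2^{\lceil\nu/(2k-1)\rceil}$. An $O(n^{k-1/2-\eps})$ algorithm would decide satisfiability in time $N^{2k-1-\eps}(\nu R)^{O(1)}$, contradicting SETH.
\end{proof}

\subsection{Two Players}

For two players, a short reduction matches the quadratic algorithms of Section~\ref{sec:algorithms}.

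\begin{theorem}
\label{thm:two}
Assume the cycle hypothesis. For every $\eps>0$, NE existence in two-player games with uniform costs and two actions per player cannot be decided in time $O(n^{2-\eps})$.
\end{theorem}
\begin{proof}
Fix $\ell$, and take a graph with $\mu$ edges and no isolated vertices. Colour coding~\cite{AYZ95} reduces the detection of an $\ell$-cycle to $O(\log\mu)$ instances of the following problem, each of size $O(\mu)$. We are given layers $V_0,\dots,V_\ell$ with edges only from one layer to the next, where $V_0$ and $V_\ell$ are copies of $[N]$. We must decide whether some $u\in V_0$ has a path to its own copy in $V_\ell$.

Add a source with edges to all of $V_0$. Replace the outgoing edges of each vertex by a tree of out-degree at most $2$, with all leaves at depth $\lceil\log_2(2\mu)\rceil$. Connect every vertex of $V_\ell$ to the entry of a counter as in Theorem~\ref{thm:uniform}, with weights $(2,1)$ and $K=2N$. Its levels $1$ and $2$ are the target sets. All paths enter the counter at the same time. Since $e_2=-2e_1$, the arrival times are $(\tau_1+e_1,\tau_2-e_1)$ for constants $\tau_1,\tau_2$, and every $e_1\in[N]$ is available.

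Insert two tests before each $u\in V_0\cup V_\ell$, and adjust $\tau_1,\tau_2$ for the added steps. The tests require $T_1\le\tau_1+u$ and $T_2\le\tau_2-u$, and their values are at least $2$. Together they say that $e_1=u$. Hence a good path exists iff some $u$ reaches its own copy. The graph has size $O(\mu\log\mu)$. For $\eps\le1$, the assumed algorithm would thus detect $\ell$-cycles in time $O(\mu^{2-\eps/2})$ for every $\ell$.
\end{proof}

\section{Turn-Based Games and Pareto Sets}
\label{sec:consequences}

Turn-based games with uniform costs always have an NE, but their threshold problem is NP-complete~\cite{BBGT19}. Our bounds for uniform costs carry over to that problem.

\begin{corollary}
Under the same hypotheses, the lower bounds of Theorems~\ref{thm:uniform} and~\ref{thm:two} hold for the threshold problem in turn-based games with uniform costs. So does the bound of Theorem~\ref{thm:factorial}, with two target states per player.
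\end{corollary}
\begin{proof}
Take a uniform deadline graph with vertex set $U$. Give each test $(i,d)$ to player $i$, and all other vertices to player $1$. Subdivide every edge by a state of player $2$, who may continue or move to an absorbing state $\bot$. Dead ends also lead to $\bot$. Give each player a private chain that ends in a new absorbing target of that player alone. From a test $(i,d)$, player $i$ may enter its chain so as to arrive in exactly $2d$ steps. Set every threshold to $2k|U|$.

If there is a good path, take one of length at most $k|U|$. Let everybody follow it, and let player $2$ move to $\bot$ whenever the play has left it. A deviation leads to $\bot$ or to a private chain, and neither is profitable. So this is an NE within the thresholds.

Conversely, an NE in which everybody arrives cannot enter a private chain, since nobody has arrived at a test. It therefore follows the graph until the last arrival. It meets every test, as otherwise the owner of that test would deviate.
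\end{proof}

\begin{remark}
The length of the list in Theorem~\ref{thm:common} is optimal up to a constant factor, unconditionally, in both extreme cases. Apply Lemma~\ref{lem:compile} to the hub of Theorem~\ref{thm:factorial} alone. Then $f=1$, and the $k!$ orders of arrival give $k!$ Pareto-optimal NE cost vectors. For fixed $k$, apply it to the closing counter of Theorem~\ref{thm:uniform} alone. Then $n=O(N)$, and there are at least $N^{k-1}=\Omega(n^{k-1})$ NE cost vectors. They are pairwise incomparable, because $\sum_i2^{i-1}T_i$ is constant.
\end{remark}

\section*{Related Work}

The model, the characterization of NE outcomes and NP-completeness come from Klimo\v{s} et al.~\cite{KLST12} and Almagor, Alur and Bansal~\cite{AAB18}. The classification by number of players and type of costs, which we refine, is from~\cite{AAB18}. NP-completeness results are also known for qualitative concurrent games~\cite{BBMU15} and for turn-based quantitative games~\cite{BBGT19,BGR24}. We know of no earlier parameterized or fine-grained lower bound for NE with uniform costs.

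The closest lower bounds concern pseudopolynomial algorithms. Abboud et al.~\cite{ABHS19} prove SETH bounds for Subset Sum and bicriteria paths, and the use of Behrend's construction to make repeated choices agree is taken from that work. Bringmann, D\"urr and W\k{e}grzycki~\cite{BDW26} show that $d$-dimensional Subset Sum needs exponent $d$ in the magnitude of the target. The natural translation of that problem into a game uses $k=d+1$ players with individual costs, and gives exponent $k-1$. Theorem~\ref{thm:zeroone} goes beyond this by using deviations in the middle of the play. Reductions that rely on few states and large numbers cannot give Theorem~\ref{thm:uniform}, since large common costs are harmless by Theorem~\ref{thm:common}.

Collecting the slack of many one-sided tests in a single quantity resembles the controlling counter of Czerwi\'nski and Orlikowski~\cite{CO21}. In Theorem~\ref{thm:uniform} no separate counter is available, and the elapsed time takes its role. Lower bounds of the form $2^{\Omega(k\log k)}$ through permutation problems were developed by Lokshtanov, Marx and Saurabh~\cite{LMS18}; see~\cite{BM26} for a recent SETH bound of this type for disjoint paths. The proof of Theorem~\ref{thm:two} adapts the idea of remembering the start of a cycle in two complementary counters, used for vector addition systems by K\"unnemann et al.~\cite{KMSSW23}.

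\end{document}
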